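\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\PS}{\mathcal{P}_{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inn}{int}

\begin{document}
\title{Exact Load Imbalance and Optimal Designs for Distributed Storage under Uniformly Random Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ objects stored on $n$ nodes with $d$ service choices each, under a demand vector that is uniform on a simplex. Earlier work bounds the load imbalance factor of such systems up to constants. We determine it asymptotically and find optimal designs. With $y=\log(n)/d$, it is asymptotic to the root $t>1$ of $t-1-\log t=y$ for the clustering design, to $y/(1-e^{-y})$ for the cyclic design, and to $\max\{1,y\}$ for every regular balanced design with small pairwise overlaps. For the first two designs we also obtain Gumbel limit laws when $d=O(\log n)$. Replacing the consecutive shifts of the cyclic design by random ones is exactly optimal for every $d$: with high probability, no placement of $d$ replicas does better, even if it is chosen after the demands are seen. This design is perfectly balanced with probability $\exp(-ne^{-d})+o(1)$. When the choices are created with XOR's of a fixed number $r$ of objects and $d=O(\log n)$, the optimal imbalance is asymptotic to $\max\{t_r,y\}$, where $t_r=1+(r-1)e^{-t_r}$ grows only logarithmically in $r$.
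\end{abstract}

\section{Introduction}
A storage system slows down as soon as one of its nodes is overloaded. Since object popularities are hard to predict, systems keep several copies of each object and divide the requests among them. Copies cost space, so it matters how much balance a given number of them can buy, and where they should be placed.

In the \emph{dynamic setting}, requests are assigned one at a time, as in balanced allocations \cite{ABKU} and their extension to hypergraphs \cite{Godfrey}. This paper concerns the \emph{static setting}, in which all demands are revealed and then split optimally. We use the model of Akta\c{s}, Behrouzi-Far, Soljanin and Whiting \cite{ABSW}. It has $n$ objects, $n$ nodes and $d$ choices per object, and the demand vector is uniform among those with sum $\Sigma$. Performance is measured by the ratio $\I$ of the optimal maximum load to $\Sigma/n$, and by the probability $\PS$ that the system is stable.

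The main theorem of that paper \cite[Thm.~3]{ABSW} treats the clustering and cyclic designs. For $d=o(\log n)$ it locates $\I$, and the threshold for $\PS$, within a factor of two. For $d=c\log n$ its proof also leaves a factor of two, although the stated formula needs a correction (Remark~\ref{rm:source}). Simulations in \cite{ABSW} suggest that small overlaps between the objects' choices are preferable, but the analysis there does not rank the designs.

Akta\c{s} and Soljanin \cite{AS} continued this study with i.i.d.\ demands. They obtained an exact expression for clustering and bounds for cyclic, block and random designs. To keep all loads below a threshold, they find that $d$ of order $\log n$ is necessary and sufficient for clustering and cyclic designs. For block and random designs they leave a gap between the orders $(\log n)^{1/3}$ and $\log n$. In related models, expanders are known to have large capacity regions \cite{TX}. Li, Niu, Wei and Xu \cite{LNWX} recently showed that random regular graphs have the optimal degree, to leading order, for process flexibility. Their result concerns the expected unserved demand when demands are bounded, whereas $\I$ is sensitive to the largest demand and allows none to go unserved.

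Three questions remain for the model of \cite{ABSW}.
\begin{enumerate}[label=\textbf{Q\arabic*},leftmargin=*]
\item What are the exact asymptotics of $\I$ for the clustering and cyclic designs, and do they differ?
\item What is the best performance over all designs, and do small overlaps guarantee it?
\item How much balance is lost when XOR's replace replicas?
\end{enumerate}

\noindent\textbf{Our contribution}: Put $y=\log(n)/d$. All limits below are in probability or in distribution.

\noindent\textbf{A1}: For every $d$, the imbalance is asymptotic to the root $t>1$ of $t-1-\log t=y$ for clustering, and to $y/(1-e^{-y})$ for the cyclic design. For $d=O(\log n)$ we find both limit distributions (Theorem~\ref{thm:cc}).

\noindent\textbf{A2}: Every regular balanced design with small overlaps has $\I\sim\max\{1,y\}$, which is optimal. If the design also has a spectral gap, then with high probability the maximum load \emph{equals} the larger of the average load and $1/d$ times the largest demand. A cyclic construction with random shifts attains this equality for every $d$ (Theorem~\ref{thm:main}, our main result). Hence perfect balance becomes possible at $d=\log n+O(1)$. For $d\sim\log n$, the clustering, cyclic and optimal designs have limiting imbalance $3.146\ldots$, $1.581\ldots$ and $1$.

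\noindent\textbf{A3}: With $r$-XOR's and fixed $r$, the imbalance is asymptotically at least $\max\{t_r,y\}$, where $t_r=1+(r-1)e^{-t_r}$. Every allocation attains this value if $y\to0$ or $y\to\infty$. For $d=\Theta(\log n)$ we construct allocations that attain it (Theorem~\ref{thm:xor}).

The proofs build on several known ideas. The cyclic design is handled with the regenerative approach to queueing extremes of Iglehart \cite{Iglehart}. Theorem~\ref{thm:main} requires checking Hall's condition on a fixed graph, where there are too many sets for a union bound. We approximate these sets by sampling, following Sapozhenko's graph container method \cite{Sapozhenko} (see also \cite{JPP}).

Sec.~\ref{sec:model} describes the model. Sec.~\ref{sec:rep} answers \textbf{Q1} and \textbf{Q2}, and Sec.~\ref{sec:xor} answers \textbf{Q3}. The proofs are in the Appendix.

\section{System Model and Performance Metrics}\label{sec:model}
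\subsection{Storage and Access Model}
\begin{definition}[\cite{ABSW}]
A \emph{regular balanced $d$-choice allocation} with replicas stores each object $i$ on a set $C_i$ of $d$ nodes, in such a way that every node holds $d$ objects.
\end{definition}
We call such an allocation a \emph{design}. The demand for object $i$ may be divided arbitrarily among the nodes of $C_i$. For a set $S$ of objects, let $N(S)=\bigcup_{i\in S}C_i$. We call $S$ \emph{connected} if it is connected in the graph that joins objects sharing a node.

\subsection{Offered Load and Performance Metrics}
Let $X_1,\dots,X_n$ be i.i.d.\ exponential variables of mean one, with average $\bar X$ and maximum $X^*$, and write $X(S)=\sum_{i\in S}X_i$. The demands $\rho_i=\Sigma X_i/(n\bar X)$ are uniform on the simplex with sum $\Sigma$. Let $T$ be the smallest achievable maximum node load under the demands $X_i$. Since nodes have unit capacity, the two metrics of \cite{ABSW} are
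\[
\I=T/\bar X,\qquad \PS=\Pr\{\I<n/\Sigma\}.
\]
For replication, the max-flow min-cut theorem gives (see also \cite[Lemma~1]{AS})
\begin{equation}\label{eq:hall}
T=\max_{S\neq\emptyset}\frac{X(S)}{|N(S)|}.
\end{equation}
Numerator and denominator are both additive over the components of $S$, so some connected $S$ attains the maximum.

\subsection{Note on the Proofs and the Notation}
We write $L=\log n$ (natural logarithm), and $d=d_n$ may depend on $n$. An event holds \emph{w.h.p.}\ if its probability tends to one as $n\to\infty$. Unlike \cite{ABSW}, we do not couple systems of different sizes, and we make no almost sure claims. The variable $X^*-L$ converges to the Gumbel law $\exp(-e^{-x})$, and w.h.p.
\begin{equation}\label{eq:basic}
|\bar X-1|\le n^{-1/3},\qquad |X^*-L|\le\log L.
\end{equation}
By passing to subsequences, we may assume in every proof that $d$ is constant or tends to infinity, and that $d/L$ has a limit in $[0,\infty]$.

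\section{Load Balancing with $d$-fold Replication}\label{sec:rep}
\subsection{Bounds for Every Design}
Let $h(t)=t-1-\log t$. For $y>0$, let $\psi(y)$ be the root $t>1$ of $h(t)=y$, and define
\[
\varphi(y)=\frac{y}{1-e^{-y}},\qquad
\I_*=\max\Bigl\{1,\frac{X^*}{d\bar X}\Bigr\}=\max\Bigl\{1,\frac{n\max_i\rho_i}{d\,\Sigma}\Bigr\}.
\]
We have $\max\{1,y\}<\varphi(y)<\psi(y)$. The second inequality holds because $1<\varphi(y)<1+y$, and so $h(\varphi(y))<y$.

\begin{lemma}\label{lm:univ}
Every placement with at most $d$ replicas per object satisfies $\I\ge\I_*$ for every demand vector. Every design satisfies $\I\le(1+o(1))\psi(L/d)$ w.h.p. Moreover, $\I_*/\max\{1,L/d\}\to1$ in probability, and uniformly in $t\ge1$,
\begin{equation}\label{eq:lawstar}
\Pr\{\I_*\le t\}=\exp(-ne^{-dt})+o(1).
\end{equation}
\end{lemma}
\begin{proof} See Appendix~\ref{app:univ}. \end{proof}

\subsection{Clustering and Cyclic Designs}
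The \emph{clustering design}, defined when $d\mid n$, consists of $n/d$ disjoint systems in which $d$ objects share the same $d$ nodes. The \emph{cyclic design} has $C_i=\{i,\dots,i+d-1\}\subseteq\Z_n$.

\begin{theorem}\label{thm:cc}
Set
\begin{align*}
F&=\psi, & \kappa&=\frac{d^{d-1}e^{-d}}{d!\,(\psi(L/d)-1)} &&\text{for the clustering design},\\
F&=\varphi, & \kappa&=1-(1+L/d)e^{-L/d} &&\text{for the cyclic design}.
\end{align*}
For every sequence $d$ for which the design is defined, $\I/F(L/d)\to1$ in probability. If $d=O(L)$, then for every real $x$,
\begin{equation}\label{eq:gumbel}
\Pr\Bigl\{\I\le F\Bigl(\frac{L+\log\kappa+x}{d}\Bigr)\Bigr\}\to\exp(-e^{-x}).
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:cc}. \end{proof}

\begin{remark}\label{rm:source}
For $d=o(L)$, Theorem~3 of \cite{ABSW} leaves $\PS$ undetermined for $\Sigma$ between $dn/L$ and $2dn/L$. The threshold is at the left end. For $d\sim cL$, that theorem states $\I=\Theta(\log\log n/\log n)$, which cannot hold because $\I\ge1$. The spacing estimates in its proof actually give the asymptotic range $[\psi(1/c)/2,\psi(1/c)]$ for both designs. Theorem~\ref{thm:cc} replaces this range by two distinct limits. Together with Lemma~\ref{lm:univ}, it also shows that clustering is asymptotically the worst design.
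\end{remark}

\subsection{Optimality of Designs with Small Overlaps}
Let $\lambda=\max_{i\ne j}|C_i\cap C_j|$. Let $\mathbf A$ be the object-by-node incidence matrix and $\mu$ the second largest singular value of $\mathbf A/d$.

\begin{definition}
A sequence of designs has \emph{small overlaps} if $\lambda<d$, and $\lambda/d\to0$ along every subsequence on which $d\to\infty$. It has a \emph{spectral gap} if $\limsup\mu<1$.
\end{definition}

\begin{definition}
The \emph{random shift design} has $C_i=i+D$, where $D$ is a single uniformly random $d$-subset of $\Z_n$, independent of the demands.
\end{definition}

\begin{theorem}\label{thm:main}
Consider a sequence of designs with $1\le d\le n$.
\begin{enumerate}[label=(\alph*)]
\item If it has small overlaps, then $\I/\max\{1,L/d\}\to1$ in probability.
\item The equality $\I=\I_*$ holds w.h.p.\ under any one of the following conditions:
\begin{enumerate}[label=(\roman*)]
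\item small overlaps and $\limsup d/L<1$;
\item small overlaps and a spectral gap;
\item a spectral gap and $d/L\to\infty$.
\end{enumerate}
\item For the random shift design, $\I=\I_*$ w.h.p.\ for every sequence $d$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendices~\ref{app:cont} and~\ref{app:main}. \end{proof}

Combining this with Lemma~\ref{lm:univ} gives the best possible robustness.

\begin{corollary}\label{cor:P}
For the designs in Theorem~\ref{thm:main}(b) and (c), uniformly in $0<\Sigma<n$,
\[
\PS=\exp\bigl(-ne^{-dn/\Sigma}\bigr)+o(1),\qquad \Pr\{\I=1\}=\exp\bigl(-ne^{-d}\bigr)+o(1).
\]
The right-hand sides are upper bounds for every placement with at most $d$ replicas per object.
\end{corollary}

\begin{remark}
At utilization $\Sigma=0.8n$, the stability threshold for $d/\log n$ is approximately $37.2$ for clustering and $2.15$ for the cyclic design. It is $0.8$ for any design with small overlaps. This proves an asymptotic form of the preference for small overlaps observed in \cite{ABSW,AS}. The block designs of \cite{ABSW} have $n=d^2-d+1$ and $\mu=\sqrt{d-1}/d$, so they are perfectly balanced w.h.p. Some global condition is needed for perfect balance, since a disconnected design has $\Pr\{\I=1\}=0$.
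\end{remark}

\section{$d$-fold Redundancy with XOR's}\label{sec:xor}
Fix $r\ge2$ and let $r\mid d-1$. In the coded allocations of \cite{ABSW}, node $i$ holds the exact copy of object $i$, and we identify the two. Each node also \emph{hosts} $(d-1)/r$ XOR's of $r$ other objects, and each object is a \emph{member} of $d-1$ XOR's. We call the host of an XOR together with its $r$ members a \emph{group}.

If $i$ is a member of the group $e$, then $e\setminus\{i\}$ is a \emph{recovery set} for $i$. Demand sent to a recovery set loads each of its $r$ nodes in full. The recovery sets of an object are required to be disjoint. Let $H(v)$ consist of $v$ and all nodes that share a group with it, and put
\[
\lambda_\oplus=\max_{u\ne v}|H(u)\cap H(v)|.
\]
Let $t_r$ be the unique root of $t=1+(r-1)e^{-t}$.

\begin{theorem}\label{thm:xor}
Fix $r\ge2$ and consider a sequence of $d$-choice allocations with $r$-XOR's.
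\begin{enumerate}[label=(\alph*)]
\item W.h.p., $\I\ge(1-o(1))\max\{t_r,L/d\}$.
\item If $d/L\to0$, or $d/L\to\infty$, or $\lambda_\oplus=o(\sqrt d)$, then $\I/\max\{t_r,L/d\}\to1$ in probability.
\item If $d=O(L)$, $r\mid d-1$ and $n$ is large, then an allocation with $\lambda_\oplus\le1+2r(r+1)$ exists.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:xor}. \end{proof}

\begin{remark}
Thus well-placed XOR's balance the load asymptotically as well as replicas when $d\le L/t_r$, while the redundant storage is divided by $r$. Further choices do not improve the limit. We have $t_2=1.278\ldots$, and $t_r\sim\log r$ as $r\to\infty$. For $d\sim cL$, Theorem~4 of \cite{ABSW} states the asymptotic lower bound $r\psi(1/c)/2$, which is linear in $r$. Parts (b) and (c) show that this bound fails in general, already for $r=2$ and $c=1$.
\end{remark}

\section{Conclusions}
Under uniformly random demand, the placement of replicas affects the leading term of $\I$ only when $d$ is of order $\log n$. In that range clustering is worst, the cyclic design is strictly better, and all designs with small overlaps are asymptotically optimal. With random shifts, w.h.p.\ the only constraints that matter are the total demand and the most popular object. With XOR's, the first constraint is replaced by the total download cost, which yields the constant $t_r$.

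\appendices
\section{Tail Bounds and Proof of Lemma~\ref{lm:univ}}\label{app:univ}
Let $\Gamma_m$ be a sum of $m$ independent exponential variables of mean one, and let $J(\alpha)=1-\alpha+\alpha\log\alpha$. Then $J(\alpha)>0$ for $\alpha\ne1$, $J(0+)=1$ and $J(\infty)=\infty$. Markov's inequality for $e^{(1-\alpha)\Gamma_m}$, whose mean is $\alpha^{-m}$, gives
\begin{align}
\Pr\{\Gamma_m\ge x\}&\le e^{-J(\alpha)x} &&\text{if } 0<\alpha<1,\ m\le\alpha x,\label{eq:up}\\
\Pr\{\Gamma_m\le x\}&\le e^{-J(\alpha)x} &&\text{if } \alpha>1,\ m\ge\alpha x.\label{eq:low}
\end{align}
In particular, $\Pr\{\Gamma_m\ge mt\}\le e^{-mh(t)}$ for $t>1$. We also use the identities
\begin{equation}\label{eq:elast}
\frac{y\psi'(y)}{\psi(y)}=1-\frac{\log\psi(y)}{\psi(y)-1},\qquad
\frac{y\varphi'(y)}{\varphi(y)}=1-\frac{y}{e^y-1}.
\end{equation}
Both expressions lie in $(0,1)$ and increase with $y$.

\begin{proof}[Proof of Lemma~\ref{lm:univ}]
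Taking $S$ in \eqref{eq:hall} to be all objects, or the most popular one, gives $\I\ge\I_*$. If every demand is split equally, each node load is distributed as $\Gamma_d/d$. Hence $\Pr\{T>\psi(y)\}\le ne^{-dy}$, and the upper bound follows from \eqref{eq:basic} and \eqref{eq:elast} with $y=(L+\log L)/d$. By \eqref{eq:basic}, $X^*/\bar X-L$ converges to the Gumbel law. The distribution functions converge uniformly because the limit is continuous. This gives the claims on $\I_*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cc}}\label{app:cc}
If $d/L\to\infty$, then $F(L/d)\to1$, and $\I\to1$ by Lemma~\ref{lm:univ}. So let $d=O(L)$, and put
\[
y=(L+\log\kappa+x)/d,\qquad t=t(x)=F(y).
\]
For both designs $|\log\kappa|=O(\log L)$, using Stirling's formula for clustering. Thus $y\sim L/d$, and by \eqref{eq:elast}, $t\sim F(L/d)$. In particular $t$ is bounded away from $1$, and \eqref{eq:gumbel} implies the first claim of the theorem.

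For fixed $\eps>0$, \eqref{eq:elast} also gives $t(x+\eps)/t(x)\ge1+\Omega(1/L)$, while $\I/T=1+O(n^{-1/3})$ w.h.p. It therefore suffices to prove $\Pr\{T\le t\}\to\exp(-e^{-x})$ for every $x$.

\medskip\noindent\textbf{Clustering design}: Here $T$ is the maximum of $n/d$ independent copies of $\Gamma_d/d$, and
\[
\Pr\{\Gamma_d>dt\}=e^{-dt}\frac{(dt)^{d-1}}{(d-1)!}\sum_{j=0}^{d-1}t^{-j}\prod_{l=1}^{j}\Bigl(1-\frac ld\Bigr).
\]
Either $t\to\infty$, or $d\to\infty$ and $t$ has a finite limit greater than $1$. In both cases the sum is asymptotic to $t/(t-1)$, by dominated convergence. Hence
\[
\frac nd\Pr\{\Gamma_d>dt\}\sim ne^{-dh(t)}\frac{d^{d-1}e^{-d}}{d!\,(t-1)}\sim ne^{-dy}\kappa=e^{-x},
\]
which proves the claim.

\medskip\noindent\textbf{Cyclic design}:

\emph{Step 1: Reduction to a random walk.} For connected $S$, the set $N(S)$ is the whole circle or a proper arc. The objects stored entirely within a proper arc of $s+d-1$ nodes form an arc of length $s$. Conversely, an arc of $s$ objects uses at most $s+d-1$ nodes. So \eqref{eq:hall} becomes
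\[
T=\max\Bigl\{\bar X,\ \max_{S\text{ an arc}}\frac{X(S)}{|S|+d-1}\Bigr\}.
\]
W.h.p.\ $\bar X<t$. In that case $T>t$ exactly when the sum of $X_i-t$ over some arc exceeds $u=t(d-1)$.

Extend $(X_i)$ to an infinite i.i.d.\ sequence and define, for $v\ge0$,
\[
W_s=\sum_{i\le s}(X_i-t),\qquad \sigma_v=\inf\{s:W_s>v\},\qquad \tau=\inf\{s\ge1:W_s\le0\}.
\]

\emph{Step 2: One excursion.} Let $\theta=1-e^{-y}$. Then $\theta t=y$ and $\E e^{\theta W_1}=1$. Under the tilted law $Q$, with likelihood ratio $e^{\theta W_s}$, the $X_i$ are exponential with mean $e^y>t$. By memorylessness, the overshoot $W_{\sigma_v}-v$ is then exponential with mean $e^y$, independently of the path before $\sigma_v$. Changing measure gives $\Pr\{\sigma_v<\infty\}=(1-\theta)e^{-\theta v}$, and likewise
\begin{equation}\label{eq:ruin}
\Pr\{\sigma_u<\infty\}=e^{-dy},\qquad p:=\Pr\{\sigma_u<\tau\}=e^{-dy}\,Q\{\sigma_u<\tau\}.
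\end{equation}
The duality of ladder epochs \cite[Sec.~XII.2]{Feller} states that $\E\tau=1/\Pr\{\sigma_0=\infty\}$ and $\E\sigma_0=1/\Pr\{\tau=\infty\}$ for any random walk. Together with Wald's identity under $Q$, it yields
\[
\E\tau=1/\theta,\qquad Q\{\tau=\infty\}=1/\E_Q\sigma_0=1-te^{-y}.
\]
The process $e^{-\theta W_s}$ is a $Q$-martingale. The maximal inequality, applied from time $\sigma_u$, gives $Q\{\sigma_u<\tau<\infty\}\le\E_Qe^{-\theta W_{\sigma_u}}=e^{-dy}=o(1)$. Also $\theta(1-te^{-y})=1-(1+y)e^{-y}=\kappa+o(1)$, and $\kappa$ is bounded away from zero. Therefore
\[
n\theta p=ne^{-dy}(\kappa+o(1))\to e^{-x}.
\]

\emph{Step 3: All excursions.} Some arc longer than $L^2$ has a positive sum with probability at most $n\sum_{s>L^2}e^{-sh(t)}=o(1)$. The remaining arcs that wrap around from $n$ to $1$ have at most $L^2$ starting points. By \eqref{eq:ruin}, one of them has sum above $u$ with probability at most $L^2e^{-dy}=o(1)$. Up to probability $o(1)$, the event $T>t$ thus coincides with
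\[
\max_{s\le n}\bigl(W_s-\min_{0\le j\le s}W_j\bigr)>u.
\]
The weak descending ladder epochs cut the walk into i.i.d.\ excursions. Each has length distributed as $\tau$ and rises more than $u$ above its start with probability $p$. Since $\Pr\{\tau>s\}\le e^{-sh(t)}$, the variance of $\tau$ is bounded uniformly in $n$. By Chebyshev's inequality, for fixed $\eps>0$, w.h.p.\ excursion number $\lfloor(1-\eps)n\theta\rfloor$ ends before time $n$ and excursion number $\lceil(1+\eps)n\theta\rceil$ ends after it. Hence
\[
(1-p)^{(1+\eps)n\theta}-o(1)\le\Pr\{T\le t\}\le(1-p)^{(1-\eps)n\theta}+o(1).
\]
Letting $n\to\infty$ and then $\eps\to0$ completes the proof. \qed

\section{Approximating Sets of Nodes}\label{app:cont}
This appendix does not involve the demands. Join two nodes if they hold a common object. In this graph a ball of radius $k$ has at most $d^{2k}$ nodes. For a set $G$ of $g\ge1$ nodes, define
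\[
\inn(G)=\{i:C_i\subseteq G\},\quad N(G)=\{i:C_i\cap G\ne\emptyset\},\quad
w_i=\frac{|C_i\cap G|}{d},\quad q(G)=\frac1g\sum_iw_i^2.
\]
By regularity $\sum_iw_i=g$. Hence $q(G)\le1$ and $|\inn(G)|\le g$.

\begin{lemma}\label{lm:q}
We have $q(G)\le\mu^2+(1-\mu^2)g/n$ and $q(G)\le(1+\sqrt{\lambda g})/d$.
\end{lemma}
\begin{proof}
Note that $w=\mathbf A\mathbf 1_G/d$. Splitting $\mathbf 1_G$ into a constant vector and its orthogonal complement gives $\|w\|^2\le g^2/n+\mu^2(g-g^2/n)$, which is the first bound. By Cauchy--Schwarz,
\[
\|w\|^4=\frac{\langle\mathbf A^{\mathsf T}w,\mathbf 1_G\rangle^2}{d^2}\le\frac{g}{d^2}\,w^{\mathsf T}\mathbf A\mathbf A^{\mathsf T}w\le\frac g{d^2}\bigl(d\|w\|^2+\lambda g^2\bigr).
\]
So $q(G)^2\le q(G)/d+\lambda g/d^2$, which implies the second bound.
\end{proof}

Call a nonempty set $G$ \emph{thick} if it is connected and each of its nodes has at least $\sqrt d$ nodes of $G$ within distance one. If $S$ is a connected set of objects, then $N(S)$ is thick.

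\begin{lemma}\label{lm:cont}
There is a sequence $\eps_d\to0$ with the following property for all large $d$. For every design and every $g$, there is a family $\mathcal F_g$ of at most $ne^{\eps_dg}$ pairs of object sets such that each thick $G$ of size $g$ has a pair $(U,V)\in\mathcal F_g$ with
\[
\inn(G)\subseteq U,\quad |U|\le(q(G)+\eps_d)g,\qquad V\subseteq N(G),\quad |V|\ge\frac{g}{q(G)+\eps_d}.
\]
\end{lemma}
\begin{proof}
Write $q=q(G)$ and $\eta=2d^{-1/4}$.

\emph{The set $U$.} Put each node of $G$ in $R$ independently with probability $d^{-1/2}$, and let $f_i=|C_i\cap R|/\sqrt d$. Then $f_i$ has mean $w_i$ and variance at most $w_i/\sqrt d$. So some choice of $R$ satisfies
\[
|R|+\|f-w\|^2\le2g/\sqrt d.
\]
Let $U_0=\{i:f_i\ge1-d^{-1/8}\}$, $U_1=\inn(G)\setminus U_0$ and $U=U_0\cup U_1$. Each $i\in U_1$ has $|f_i-w_i|>d^{-1/8}$, so $|U_1|\le\eta g$. Moreover,
\[
|U_0|\le\frac{\|f\|^2}{(1-d^{-1/8})^2}\le\frac{(\sqrt q+\sqrt2\,d^{-1/4})^2}{(1-d^{-1/8})^2}\,g=\bigl(q+O(d^{-1/8})\bigr)g.
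\]

\emph{The set $V$.} Let $R'$ consist of $\lceil g/\sqrt d\rceil$ independent uniform samples from $G$. Object $i$ lies in $N(R')$ with probability at least $1-e^{-\sqrt d\,w_i}\ge w_i/(w_i+d^{-1/2})$. By Cauchy--Schwarz,
\[
\E|N(R')|\ge\frac{(\sum_iw_i)^2}{\sum_iw_i(w_i+d^{-1/2})}=\frac g{q+d^{-1/2}}.
\]
Choose $R'$ that attains at least this value, and let $V=N(R')$.

\emph{Counting.} The pair $(U,V)$ is determined by $R$, $R'$ and $U_1$. Each of these has size at most $\eta g$, because $g\ge\sqrt d$.

Let $Z$ be a maximal subset of $G$ whose pairwise distances are at least $3$. The unit balls around its points are disjoint, so thickness gives $|Z|\le g/\sqrt d$. Every node of $G$ is within distance $2$ of $Z$. Since $G$ is connected, $Z$ is connected under steps of length at most $5$. Traversing a spanning tree exhibits $Z$ as the range of a walk with $2\lfloor g/\sqrt d\rfloor$ such steps, some possibly of length zero. So there are at most $nd^{20g/\sqrt d}$ possible sets $Z$.

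Given $Z$, the sets $R,R'$ lie in a known set of at most $d^4g$ nodes, and $U_1$ lies in a known set of at most $d^5g$ objects. An $m$-set has at most $(em/k)^k$ subsets of size at most $k$, for $0<k\le m$. The number of pairs is therefore at most
\[
n\,d^{20g/\sqrt d}\,(ed^5/\eta)^{3\eta g}=n\exp\bigl(O(g\,d^{-1/4}\log d)\bigr).
\]
Thus $\eps_d$ may be taken to be a large constant times $d^{-1/8}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The next two lemmas exclude sets of nodes that are forced to carry too much load, and sets that cannot be given enough. Put $t_0=(L-\log L)/d$, so that $X^*/d\ge t_0$ w.h.p.

\begin{lemma}\label{lm:over}
Suppose that $d\to\infty$, and that $\lambda=o(d)$ or $L=o(d)$. Fix $\alpha\in(0,1)$ and let $t\ge\max\{1/2,t_0\}$ be deterministic. Then w.h.p.\ there is no connected $S$ with $|S|\ge2$, $q(N(S))\le\alpha t$ and $X(S)\ge t|N(S)|$.
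\end{lemma}
\begin{proof}
Let $\alpha'=(1+\alpha)/2$ and $K=4/J(\alpha')$. Suppose such an $S$ exists, and let $g=|N(S)|$. For large $n$, Lemma~\ref{lm:cont} gives a pair in $\mathcal F_g$ with $|U|\le\alpha'tg$ and $X(U)\ge tg$. If $tg\ge KL$, then by \eqref{eq:up} the probability that such a pair exists is at most
\[
ne^{\eps_dg-J(\alpha')tg}\le ne^{-3J(\alpha')tg/4}\le n^{-2}.
\]
The sum over these $g$ is at most $1/n$. If $L=o(d)$, this covers all cases, since $g\ge d$.

Now let $\lambda=o(d)$ and $tg<KL$. Then $3d/2\le2d-\lambda\le g\le2Kd$. The second bound of Lemma~\ref{lm:q} gives $q(N(S))=o(1)$ uniformly, so $|U|=o(tg)$. As $J(0+)=1$, the probability for a given $g$ is at most
\[
ne^{-(1-o(1))tg}\le n^{-1/2+o(1)}.
\]
There are at most $2KL$ such values of $g$.
\end{proof}

\begin{lemma}\label{lm:under}
Suppose that $d\ge L/2$, that there is a spectral gap, and that $\lambda=o(d)$ or $L=o(d)$. Then w.h.p.\ $X(N(B))\ge\bar X|B|$ for every set $B$ of at most $n/2$ nodes.
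\end{lemma}
\begin{proof}
We have $\Pr\{\Gamma_d\le e^{-5}d\}\le(e^{-5}d)^d/d!\le e^{-4d}\le n^{-2}$. So w.h.p.\ $X(N(\{v\}))\ge e^{-5}d$ for every node $v$, and $\bar X\le t:=1+n^{-1/3}$. On this event, suppose the conclusion fails. Let $B$ be a violating set that is minimal under inclusion, and let $b=|B|$.

We claim that $B$ is thick. It is connected, because both sides of the inequality are additive over components. For $v\in B$, let $B_v$ be the set of nodes of $B$ within distance one of $v$. The sets $N(\{v\})$ and $N(B\setminus B_v)$ are disjoint subsets of $N(B)$. By minimality,
\[
X(N(\{v\}))\le X(N(B))-X(N(B\setminus B_v))<\bar Xb-\bar X(b-|B_v|)=\bar X|B_v|.
\]
Hence $|B_v|\ge e^{-6}d\ge\sqrt d$ for large $n$. This proves the claim, and also that $b\ge e^{-7}L$.

Lemma~\ref{lm:cont} now gives a pair in $\mathcal F_b$ with $X(V)\le tb$ and $|V|\ge b/(q(B)+\eps_d)$. By Lemma~\ref{lm:q}, $q(B)\le(1+\mu^2)/2$. Thus $|V|\ge\alpha tb$ for large $n$, with a constant $\alpha>1$ that depends only on the spectral gap. Let $K=4/J(\alpha)$. For $b\ge KL$, \eqref{eq:low} bounds the probability that such a pair exists by $ne^{(\eps_d-J(\alpha))b}\le n^{-2}$.

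For $e^{-7}L\le b<KL$, either hypothesis gives $\lambda b=o(d^2)$, so $q(B)=o(1)$ uniformly. We may then replace $\alpha$ by a deterministic sequence $\alpha_n\to\infty$. The bound $ne^{(\eps_d-J(\alpha_n))b}$ is again at most $n^{-2}$ for large $n$. Summing over $b$ proves the lemma.
\end{proof}

In the rest of the proof, $S$ is a connected maximizer in \eqref{eq:hall}. If $|S|=1$, then $T=X^*/d\ge\bar X$, and so $\I=\I_*$.

\medskip\noindent\textbf{Proof of (b)(i)}: W.h.p.\ $T\ge t_0$. Suppose first that $d\to\infty$. There is a constant $\alpha<1$ with $\alpha t_0\ge1\ge q(N(S))$ for large $n$. Lemma~\ref{lm:over} with $t=t_0$ shows that $|S|=1$ w.h.p.

Suppose next that $d$ is constant, so that $t_0\to\infty$. If $|S|\ge2$, then $G=N(S)$ is connected, has $g\ge2d-\lambda\ge d+1$ nodes, and satisfies $X(\inn(G))\ge t_0g$. Counting walks shows that there are at most $nd^{4g}$ connected sets of $g$ nodes. Since $|\inn(G)|\le g$, \eqref{eq:up} bounds the probability that such a $G$ exists by
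\[
\sum_{g\ge d+1}nd^{4g}e^{-J(1/t_0)t_0g}=n^{-1/d+o(1)}\to0.
\]

\noindent\textbf{Proof of (a)}: The lower bound is in Lemma~\ref{lm:univ}, and constant $d$ is covered by (b)(i). Let $d\to\infty$ and fix $\eps>0$. Apply Lemma~\ref{lm:over} with $t=\max\{1+\eps,t_0\}$ and $\alpha=1/(1+\eps)$. Its condition on $q$ holds automatically. So w.h.p.\ $T\le\max\{1+\eps,t_0,X^*/d\}$, and \eqref{eq:basic} gives the upper bound.

\medskip\noindent\textbf{Proof of (b)(ii) and (b)(iii)}: By (b)(i) we may assume $d\ge L/2$, so both lemmas apply. Suppose that $\I>\I_*$. Then $|S|\ge2$ and $T>\bar X$. W.h.p.\ we also have $T\ge t:=\max\{1-n^{-1/3},t_0\}$. Let $G=N(S)$.

If $|G|\le n/2$, then $q(G)\le(1+\mu^2)/2\le\alpha t$ for a constant $\alpha<1$ and large $n$. Lemma~\ref{lm:over} excludes this w.h.p. If $|G|>n/2$, let $B$ be the complement of $G$. No object of $S$ is stored in $B$, so
\[
X(N(B))\le n\bar X-X(S)<n\bar X-\bar X|G|=\bar X|B|.
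\]
Lemma~\ref{lm:under} excludes this w.h.p.

\medskip\noindent\textbf{Proof of (c)}: We show that w.h.p.\ $\lambda$ and $\mu$ obey deterministic bounds that imply one of the conditions in (b). Applying (b) to the worst design that obeys those bounds then proves (c). Since $\mathbf A$ is circulant,
\[
\mu=\max_{\chi}\Bigl|\frac1d\sum_{a\in D}\chi(a)\Bigr|,
\]
where $\chi$ ranges over the nontrivial characters of $\Z_n$.

Let $d/L\to\infty$. Hoeffding's inequality also holds for sampling without replacement \cite{Hoeffding}. Applied to real and imaginary parts, it gives $\Pr\{\mu>1/\sqrt2\}\le4ne^{-d/8}\to0$. So (iii) applies.

Let $d=O(L)$. We may generate $D$ from independent uniform elements $a_1,\dots,a_d$, since these are distinct w.h.p. Each equation $a_i-a_j=a_k-a_l$ with $i\ne j$, $k\ne l$ and $(i,j)\ne(k,l)$ holds with probability at most $2/n$. W.h.p.\ none holds, and then $\lambda\le\min\{1,d-1\}$. If $\lim d/L<1$, then (i) applies.

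It remains to establish a spectral gap when $L/2\le d=O(L)$. This is a variant of the Alon--Roichman theorem \cite{AR}, which we prove directly. Form $p=\lfloor d/2\rfloor\ge L/5$ disjoint pairs of samples, and fix $\eta>0$ with $2(3\eta)^{3/4}\le e^{-10}$. Call a pair $(a,a')$ \emph{aligned} for $\chi$ if $|\arg\chi(a-a')|<2\pi\eta$. If $\chi$ has order $m$, then $\chi(a-a')$ is a uniform $m$th root of unity.

If $m>1/\eta$, a pair is aligned with probability at most $3\eta$. So more than $3p/4$ pairs are aligned with probability at most $2^p(3\eta)^{3p/4}\le n^{-2}$. If $2\le m\le1/\eta$, a pair is aligned with probability $1/m\le1/2$, so the same event has probability $o(1)$. There are at most $\eta^{-2}$ characters of this second kind. Hence w.h.p.\ every nontrivial $\chi$ has at least $p/4$ unaligned pairs. Each such pair satisfies $|\chi(a)+\chi(a')|\le2\cos\pi\eta$, and so
\[
\mu\le1-\frac p{2d}(1-\cos\pi\eta).
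\]
Thus (ii) applies. \qed

\section{Proof of Theorem~\ref{thm:xor}}\label{app:xor}
The groups in which $v$ is a member meet pairwise only in $v$. So do the groups hosted by $v$, because a common member of two of them would have intersecting recovery sets. Note also that $|H(v)|\le(r+1)d$, and that $u\in H(v)$ if and only if $v\in H(u)$. By \eqref{eq:basic}, it suffices to prove the bounds for $T$.

\medskip\noindent\textbf{Proof of (a)}: Each choice carries at most $T$, so $T\ge X^*/d$. At least $(X_i-T)^+$ of the demand for $i$ goes to recovery sets, where it is counted $r$ times. Fix $t<t_r$. If $T\le t$, then summing the node loads gives
\[
t\ge\frac1n\sum_i\bigl(X_i+(r-1)(X_i-t)^+\bigr).
\]
The right side tends in probability to $1+(r-1)e^{-t}>t$. So $T>t$ w.h.p.

\medskip\noindent\textbf{Proof of (b)}: If $d=o(L)$, split every demand equally among its $d$ choices. Node $v$ receives at most $X(H(v))/d$. By \eqref{eq:up} and a union bound, w.h.p.\ all these loads are at most $(1+o(1))L/d$.

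Two cases remain: $d/L\to\infty$, and $d=\Theta(L)$ with $\lambda_\oplus=o(\sqrt d)$. Set $\Lambda=\infty$ in the first and $\Lambda=\sqrt d$ in the second. Let $t=t_r$, and define
\[
\hat X_i=\min\{X_i,\Lambda\},\qquad Z_i=(\hat X_i-t)^+,\qquad Y_i=\frac{(t-X_i)^+}{re^{-t}},\qquad Y_R=\prod_{i\in R}Y_i.
\]
Here $Z_i$ is the truncated excess demand and $Y_i$ the normalized spare capacity. We have $\E Z_i\le e^{-t}$, and $\E Y_i=(t-1+e^{-t})/(re^{-t})=1$ by the definition of $t_r$.

\emph{Step 1: Typical nodes.} Fix $\eps\in(0,1/4)$ and $M$ with $(r+1)e^{-M}\le\eps/2$. Call $v$ \emph{typical} if
\begin{align}
\sum_{e:\ v\text{ a member of }e}Y_{e\setminus\{v\}}&\ge(1-\eps)d,\label{eq:t1}\\
\sum_{e\ni v}\ \sum_{i\ne v\text{ a member of }e}Z_iY_{e\setminus\{i,v\}}&\le(1+\eps)re^{-t}d,\label{eq:t2}\\
\sum_{e\ni v}\ \sum_{j\in e\setminus\{v\}}(\hat X_j-M)^+&\le\eps d,\label{eq:t3}
\end{align}
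where the outer sums run over groups. The first sum has mean $d-1$. The second has $(r-1)(d-1)+(d-1)=r(d-1)$ summands, so its mean is at most $re^{-t}d$. The third has mean at most $\eps d/2$. A violation thus requires a deviation of order $d$ from the mean.

The contribution of a group $e$ depends only on the $X_j$ with $j\in e\setminus\{v\}$, and is at most a constant times $1+X(e\setminus\{v\})$. Separating the groups hosted by $v$ from the others, each sum splits into at most two sums of at most $d$ independent terms with uniformly exponential tails. By Bernstein's inequality, for each $c>0$ there is an $a>0$ such that, for large $d$,
\begin{equation}\label{eq:bern}
\Pr\{\text{one of the three sums deviates from its mean by at least }cd\}\le e^{-ad}.
\end{equation}
The same bound holds after any fixed collection of groups is discarded.

\emph{Step 2: Bad nodes are sparse.} Let $B$ be the set of nodes $v$ that are atypical or have $X_v>\Lambda$. We claim that w.h.p., uniformly in $v$,
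\begin{equation}\label{eq:sparse}
\Bigl|H(v)\cap\bigcup_{b\in B\setminus\{v\}}H(b)\Bigr|=o(d).
\end{equation}
If $d/L\to\infty$, then $B$ is empty w.h.p.\ by \eqref{eq:bern}. So let $d=\Theta(L)$.

Fix $k$ and distinct nodes $v_1,\dots,v_k$. From the sums for $v_j$, discard each group $e$ for which $e\setminus\{v_j\}$ meets $H(v_l)$ for some $l\ne j$. A node other than $v_j$ lies in at most two groups through $v_j$, so at most $2k\lambda_\oplus$ groups are discarded. Each contributes $O(\sqrt d)$ because of the truncation. The sums and their means therefore change by $o(d)$. The reduced sums for different $j$ depend on disjoint sets of demands. By \eqref{eq:bern}, for large $n$ all $k$ nodes are atypical with probability at most $e^{-akd}$, where $a>0$ does not depend on $k$.

Let $H^2(v)=\bigcup_{u\in H(v)}H(u)$, which has $O(d^2)$ nodes. Some $H^2(v)$ contains $k$ atypical nodes with probability at most $n\,(O(d^2))^ke^{-akd}$. Some $H^2(v)$ contains $k'=\lceil k\sqrt d\rceil$ nodes with demand above $\sqrt d$ with probability at most $n\,(O(d^2)e^{-\sqrt d})^{k'}$. Both bounds tend to zero if the constant $k$ is large. So w.h.p.\ $|B\cap H^2(v)|=O(\sqrt d)$ for all $v$. Only nodes $b\in H^2(v)$ contribute to \eqref{eq:sparse}, and each contributes at most $\lambda_\oplus=o(\sqrt d)$. This proves the claim.

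\emph{Step 3: The assignment.} Let $B^+=\bigcup_{b\in B}H(b)$. Call a recovery set of $i$ \emph{usable} if it avoids $H(b)$ for all $b\in B\setminus\{i\}$. By \eqref{eq:sparse} and disjointness, all but $o(d)$ recovery sets of each object are usable. Assign the demands as follows.
\begin{itemize}
\item An object $i\in B^+$ splits its entire demand equally among its usable recovery sets.
\item An object $i\notin B^+$ sends $\min\{X_i,t\}$ to node $i$. It splits the remainder, which equals $Z_i$, among its usable recovery sets $R$ in proportion to $Y_R$.
\end{itemize}
In the second rule the weights sum to at least $(1-2\eps)d$ for large $n$, by \eqref{eq:t1} and the boundedness of $Y_R$.

Let $v\in B^+$, say $v\in H(b)$ with $b\in B$. Only object $b$ can send load to $v$. This load is at most $X^*/(d-o(d))$, which is $(1+o(1))L/d$ w.h.p.

Let $v\notin B^+$. Its own object contributes $\min\{X_v,t\}$. By \eqref{eq:t2}, the other objects outside $B^+$ contribute at most
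\[
Y_v\,\frac{(1+\eps)re^{-t}d}{(1-2\eps)d}=\frac{1+\eps}{1-2\eps}\,(t-X_v)^+.
\]
The objects of $B^+$ that send load to $v$ lie in $B^+\cap H(v)$, which has size $o(d)$. None of them is in $B$, because $v\notin B^+$, so each has $X_j=\hat X_j$. By \eqref{eq:t3}, their total demand is at most $M\cdot o(d)+\eps d$. They therefore add at most $\eps+o(1)$ to the load of $v$. We conclude that w.h.p.
\[
T\le\max\Bigl\{(1+o(1))\frac Ld,\ \frac{1+\eps}{1-2\eps}\,t_r+\eps+o(1)\Bigr\}.
\]
Since $\eps$ is arbitrary, this and (a) prove (b).

\medskip\noindent\textbf{Proof of (c)}: Choose independent uniform elements $a_{j,l}\in\Z_n$ for $1\le j\le(d-1)/r$ and $0\le l\le r$, and let $A_j=\{a_{j,0},\dots,a_{j,r}\}$. There are $O(d^8)$ nontrivial integer relations $\sum c_{j,l}a_{j,l}=0$ with $\sum|c_{j,l}|\le8$. Each holds with probability at most $8/n$. For large $n$ we may therefore fix a choice for which none holds.

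For every $x\in\Z_n$ and every $j$, store the XOR of the objects $x+a_{j,1},\dots,x+a_{j,r}$ on node $x+a_{j,0}$. Each node hosts $(d-1)/r$ XOR's, and each object is a member of $d-1$. The differences $a_{j,l}-a_{j,l'}$ with $l\ne l'$ are nonzero and all distinct. So the groups through any node meet only in that node, and the allocation is valid.

We have $H(v)=v+\Delta$, where $\Delta=\{0\}\cup\bigcup_j(A_j-A_j)$. For $u\ne v$, the elements of $H(u)\cap H(v)$ correspond to the pairs $(\delta,\delta')\in\Delta^2$ with $\delta-\delta'=v-u$. By the choice of the $a_{j,l}$, all these pairs give the same nonzero formal combination of the $a_{j,l}$. It involves at most two indices $j$, and $\delta$ is either zero or lies in $A_j-A_j$ for one of these indices. Hence there are at most $1+2r(r+1)$ pairs. \qed

\end{document}
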